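# Stability of Feedforward Network Training with Output-Layer Clipping: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramaswamy, Bhatnagar and Saxena (arXiv:2305.12125) state that a network with squashing activations has almost surely bounded weights when its output layer is trained with clipped gradients. We show that this theorem is false, so it has no proof at full strength. Two of its three conclusions fail for each algorithm that it covers: regression, classification and Deep Q-Learning. One tanh unit and four inputs suffice. We then prove a deterministic growth bound by a single induction. It yields the third conclusion under the original hypotheses, and all three conclusions once any positive weight decay is added. The proof uses no probability theory.

## 1 Introduction

Neural networks are usually trained by stochastic gradient descent (SGD). Its long-run behavior is studied through stochastic approximation [1], where the iterates are commonly assumed to be *stable*, that is, almost surely bounded. The analysis of Deep Q-Learning in [2] is one example. Since stability is hard to verify, a training rule that guarantees it is valuable.

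Ramaswamy, Bhatnagar and Saxena [3] propose such a rule: use bounded activations, and clip the gradient of the output layer only. Let $\theta^{vb}$ denote the output layer weights, $\theta^{wu}$ the input layer weights, and $\theta=(\theta^{vb},\theta^{wu})$. Their main result, Theorem 1 of [3], asserts that under Assumptions 1–5 below there are finite constants $B(k)$ and $B'(k,n)$, $k\ge1$, such that

$$\sup_{n\ge0}\|\theta(n)\|<\infty\quad\text{a.s.},\tag{S}$$

$$\mathbb E\Big[\sup_{n\ge0}\|\theta^{vb}(n)\|^k\Big]\le B(k),\tag{M1}$$

$$\mathbb E\Big[\sup_{0\le m\le n}\|\theta^{wu}(m)\|^k\Big]<B'(k,n).\tag{M2}$$

Our aim was a simpler proof of this theorem. That aim cannot be met, because (S) and (M1) are false. We disprove them, and give a short proof of a corrected statement.

### 1.1 Contributions and related literature

**A corrected theorem.** Theorem 1 bounds both layers by powers of one deterministic sequence. *It gives (M2) for the algorithms of [3] as they stand, and (S), (M1) and (M2) when weight decay is added.* One induction takes the place of the submartingale arguments in Lemmas 4–7 of [3]. The idea of controlling the input layer through the output layer comes from [3]. The stabilizing effect of $\ell_2$ regularization is also known. Wang, Li, Karimi and Li [4, Lemma 2] bound each layer of a regularized sigmoid network when the loss has a bounded derivative. Guillin, Nectoux and Stos [5, Lemma 5] bound two-layer SGD under sufficiently strong regularization.

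**Instability of the output layer.** *For each of the three algorithms, the output layer can be unbounded with probability arbitrarily close to one, from an open set of initial weights.* Divergence of weights is a known phenomenon. Soudry et al. [6] study it for separable classification, of which our Lemma 3 is an elementary instance. Petersen, Raslan and Voigtlaender [7] relate it to the absence of best approximations.

The closest results are those of Kranz et al. [8] and Lau [9], who prove divergence in regression for gradient flow and, in [9], give criteria for full-batch descent. We use the same principle: descent within a region that has no critical point must be unbounded. Lau also uses a neuron that approaches an affine function, and treats SGD for a projection-learning problem. Our example handles the sampled, partly clipped algorithms of [3]. For Q-Learning it uses Ollivier's observation [10] that temporal difference learning on a reversible chain is a gradient method.

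**Instability of the input layer.** *A constant output layer does not keep the input layer bounded.* Our example uses the cancellation of clipped gradients, a known source of bias [11, 12].

We know of no earlier correction of [3].

## 2 Definitions and notations

Vectors carry the Euclidean norm and matrices the Frobenius norm. Time indices appear in parentheses, $\mathbf e_i$ is the $i$-th unit vector, and $x\vee y=\max(x,y)$. For a clipping constant $\lambda>0$, put

$$\operatorname{clip}(g)=\frac{g}{(\|g\|/\lambda)\vee1},\qquad\text{so that }\|\operatorname{clip}(g)\|\le\lambda .$$

The proof in [3] rests on its inequality (1), which says that a submartingale with $|X(n+1)-X(n)|\le a(n)$ satisfies

$$P\big(|X(N)-X(0)|\ge\epsilon\big)\le2\exp\Big(-\frac{\epsilon^2}{2\sum_{n<N}a(n)^2}\Big).$$

For a submartingale, the Hoeffding–Azuma inequality controls only the lower tail. The deterministic sequence $X(n)=\sum_{m<n}1/(m+1)$ violates the two-sided version. It also violates the claim, made after Lemma 7 of [3], that summable squared increments force a submartingale to converge. Finally, Lemmas 4 and 6 of [3] pass from boundedness on every finite time interval to boundedness for all time, which is not valid.

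## 3 Network architectures and loss derivatives

As in [3], the network has $h$ hidden units and $M$ outputs. Its weights are $\theta^{wu}=(W,u)$ and $\theta^{vb}=(V,b)$, and its output at $x\in\mathbb R^d$ is

$$c(x,\theta)=V\sigma+b,\qquad \sigma=\big(\sigma_j((Wx+u)_j)\big)_{1\le j\le h}.$$

Our assumptions are those of [3], with the same numbering.

**Assumption 1.** Each activation $\sigma_j$ is $C^2$ and bounded, and has a bounded derivative.

**Assumption 2.** The inputs and the targets lie in compact sets.

**Assumption 3.** In Q-Learning, the state space is compact, the action set is finite, and the rewards are bounded.

The sigmoid and tanh are admissible activations, and both are named as such in [3]. In each task, a sample $\xi$ determines an error vector $\delta\in\mathbb R^M$. With $D=\operatorname{diag}\big(\sigma_j'((Wx+u)_j)\big)$, backpropagation gives

$$\nabla_V\ell=\delta\sigma^{\top},\qquad\nabla_b\ell=\delta,\qquad\nabla_W\ell=DV^{\top}\delta\,x^{\top},\qquad\nabla_u\ell=DV^{\top}\delta.\tag{1}$$

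We write $g(\theta,\xi)=(g^{vb},g^{wu})$ for the update direction. In all three tasks, $g^{wu}=\nabla_{wu}\ell$.

### 3.1 Regression

Here $M=1$, $\xi=(x,y)$ and $\ell=(c-y)^2$. Thus $\delta=2(c-y)$. The output direction is $g^{vb}=\operatorname{clip}(\nabla_{vb}\ell)$.

### 3.2 Classification

Here $M=2$ and $\xi=(x,y)$ with $y\in\{0,1\}$. With $z=\operatorname{softmax}(c)$, the loss is $\ell=-\log z_{y+1}$, so $\delta=z-\mathbf e_{y+1}$. No clipping is applied: $g^{vb}=\nabla_{vb}\ell$.

### 3.3 Deep Q-Learning

Here $M$ is the number of actions, and $\xi=(x,\alpha,r,x')$ records a state, an action, the reward and the next state. For a discount factor $\gamma\in[0,1]$,

$$\delta=2\Big(c_\alpha(x,\theta)-r-\gamma\max_{\alpha'}c_{\alpha'}(x',\theta)\Big)\mathbf e_\alpha,\qquad g^{vb}=\operatorname{clip}(\nabla_{vb}\ell).$$

As in [3], the Bellman target is not differentiated.

**Lemma 1.** *Under Assumptions 1–3, there is a constant $K\ge\lambda$ such that in each task, for all $\theta$ and $\xi$,*

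$$\|g^{vb}\|\le K,\qquad\|g^{wu}\|\le K(1+\|\theta^{vb}\|)^2 .$$

*Proof.* The first bound holds by clipping or, in classification, because $\delta$ and $\sigma$ are bounded. Since $\sigma$, the targets and the rewards are bounded, $\|\delta\|$ is at most a constant times $1+\|\theta^{vb}\|$. Since $D$ and $x$ are bounded, (1) gives the second bound. ∎

**Remark 1.** Two coordinate formulas in [3] contain slips. The printed cross-entropy gradient does not depend on the label, and the printed Bellman gradient does not single out the action taken. We use the true cross-entropy gradient, and the Bellman gradient in the form given in Section 5.3 of [3]. Lemma 1 uses only the size of $\delta$, so it also holds for the printed versions. Neither slip affects our regression and Q-Learning counterexamples, since the latter have a single action.

## 4 Algorithm, growth and moment bounds

Let $g(n)$ be the average of $g(\theta(n),\xi)$ over the mini-batch used at time $n$, which may be a single sample. For $\rho\ge0$, consider

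$$\theta(n+1)=(1-\rho a(n))\,\theta(n)-a(n)\,g(n).\tag{2}$$

The three algorithms of [3] are the case $\rho=0$. Taking $\rho>0$ adds weight decay.

**Assumption 4.** Almost surely, $\|\theta(0)\|\le\lambda$.

**Assumption 5.** The step sizes are positive, $\sum_n a(n)=\infty$, and $\sum_n a(n)^2<\infty$.

Define a deterministic nondecreasing sequence by

$$s(0)=1,\qquad s(n+1)=s(n)\vee\big(|1-\rho a(n)|\,s(n)+a(n)\big).$$

**Lemma 2.** *Let $\omega(m+1)=(1-\rho a(m))\omega(m)-a(m)\zeta(m)$. If $\|\omega(0)\|\le G$ and $\|\zeta(m)\|\le G$ for all $m<n$, then $\|\omega(n)\|\le Gs(n)$.*

*Proof.* If $m<n$ and $\|\omega(m)\|\le Gs(m)$, then $\|\omega(m+1)\|\le|1-\rho a(m)|\,Gs(m)+a(m)G\le Gs(m+1)$. ∎

**Theorem 1.** *Let Assumptions 1–5 hold. In each task, however the samples are chosen, almost surely*

$$\|\theta^{vb}(n)\|\le Ks(n),\qquad\|\theta^{wu}(n)\|\le K(1+K)^2s(n)^3\qquad\text{for all }n\ge0.\tag{3}$$

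*(i) If $\rho=0$, then $s(n)=1+\sum_{m<n}a(m)$, and (M2) holds.*

*(ii) If $\rho>0$, then $\sup_ns(n)<\infty$, and (S), (M1) and (M2) all hold, with $B'$ independent of $n$.*

*Proof.* Apply Lemma 2 to $\theta^{vb}$ with $G=K$ to get the first bound. Lemma 1 then gives $\|g^{wu}(m)\|\le K(1+K)^2s(n)^2$ for $m<n$. Apply Lemma 2 to $\theta^{wu}$ with this value of $G$ to get the second bound. Both bounds are deterministic and nondecreasing, which proves (i).

For (ii), choose $N$ such that $\rho a(n)\le1$ for $n\ge N$. For these $n$, the number $(1-\rho a(n))s(n)+a(n)$ is a convex combination of $s(n)$ and $1/\rho$. Hence $\sup_ns(n)\le s(N)\vee(1/\rho)$, and (3) bounds all the weights by one constant. ∎

**Remark 2 (deep networks).** Suppose there are $H$ hidden layers, with weights $\theta^1,\dots,\theta^H$. Backpropagation bounds the gradient of layer $j$ by a constant times $(1+\|\theta^{vb}\|)^2\prod_{j<i\le H}\|\theta^i\|$. Applying Lemma 2 for $j=H,\dots,1$ gives $\|\theta^j(n)\|\le C_js(n)^{k_j}$, where $k_j=3+\sum_{i>j}k_i=3\cdot2^{H-j}$. Thus (i) and (ii) hold at every depth.

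## 5 Instability without weight decay

In this section $\rho=0$, except in Remark 3. So (2) is exactly the iteration of [3].

### 5.1 The output layer

The quickest counterexample is the following.

**Lemma 3.** *In classification, suppose that every label is $0$. Then $\sup_n\|\theta^{vb}(n)\|=\infty$ on every sample path, for every initialization and all positive step sizes with $\sum_na(n)=\infty$.*

*Proof.* By (1), $b_1(n+1)=b_1(n)+a(n)z_2(n)$. If $\theta^{vb}(n)$ were bounded, the outputs $c$ would be bounded, so $z_2(n)\ge\nu$ for some $\nu>0$. Then $b_1(n)\to\infty$, a contradiction. ∎

This already refutes Theorem 1 of [3]. To show that the failure depends neither on degenerate labels nor on the loss, we give one construction for all three tasks.

Take one tanh unit and the four inputs $x_i=\log i$, $1\le i\le4$, with mean $\bar x$. Write

$$f(x)=v\tanh(wx+u)+b .$$

In regression and Q-Learning, $f$ is the network output. In classification it is $c_1-c_2$, with $v=V_1-V_2$ and $b=b_1-b_2$. The data are as follows.

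* **Regression.** The samples are i.i.d., $x$ is uniform on the four inputs, and $y=x$.
* **Classification.** The samples are i.i.d., $x$ is uniform, and $P(y=0\mid x_i)=i/(i+1)$. This is uniform sampling from a finite dataset in which every input carries both labels.
* **Q-Learning.** There is one action, $\gamma\in[0,1)$ is arbitrary, and $r(x)=x-\gamma\bar x$. The states $X(0),X(1),\dots$ are i.i.d. uniform. Update $n$ uses one transition drawn uniformly from the replay buffer $(X(j),X(j+1))$, $0\le j\le n$.

In each case, let $\mu$ be the law of a fresh sample or transition. Put $\Delta_i=f(x_i)-x_i$ and $\psi(t)=\log(1+e^t)$. Define $L(\theta)=\Phi(\Delta)$, where

$$\Phi(\Delta)=\begin{cases}\dfrac14\sum_i\Delta_i^2-\gamma\Big(\dfrac14\sum_i\Delta_i\Big)^2&\text{in Q-Learning, and with }\gamma=0\text{ in regression},\\[2ex]\dfrac14\sum_i\big[\psi(x_i+\Delta_i)-\psi(x_i)-\psi'(x_i)\Delta_i\big]&\text{in classification.}\end{cases}$$

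Then

$$\int\nabla\ell(\theta,\xi)\,\mu(d\xi)=\nabla L(\theta).\tag{4}$$

Indeed, in the first case the mean of $\delta$ given $x=x_i$ is $2(\Delta_i-\frac\gamma4\sum_j\Delta_j)=4\,\partial_i\Phi$. In the second case $\psi'(x_i)=i/(i+1)$, so the mean loss given $x=x_i$ is $\psi(f(x_i))-\psi'(x_i)f(x_i)$.

In both cases $\Phi$ is smooth and strictly convex, has a bounded Hessian, and has minimum $\Phi(0)=0$. Let $\kappa=\frac13\log\frac43$, a third of the smallest gap between inputs. Fix $0<\beta<\min_{\|\Delta\|=\kappa}\Phi(\Delta)$. By convexity,

$$L(\theta)\le\beta\ \Longrightarrow\ \|\Delta\|\le\kappa\ \Longrightarrow\ f(x_{i+1})-f(x_i)\ge\kappa\quad(i=1,2,3).\tag{5}$$

**Lemma 4.** *We have $\inf L=0$. For each $R>0$, $\|\nabla L\|$ is bounded away from zero on $\mathcal K_R=\{\theta:L(\theta)\le\beta,\ \|\theta^{vb}\|\le R\}$.*

*Proof.* The first claim holds because $v\tanh(x/v)\to x$ as $v\to\infty$. For the second, it suffices to show that $\mathcal K_R$ is compact and contains no critical point of $L$.

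Let $\theta\in\mathcal K_R$ and $t_i=wx_i+u$. By (5), $v\ne0$ and $w\ne0$. Moreover, the four numbers $\tanh t_i\in(-1,1)$ are monotone in $i$, with gaps at least $\kappa/|v|\ge\kappa/(2R)$. The middle two therefore have absolute value at most $1-\kappa/(2R)$. This bounds $t_2$ and $t_3$, and hence $w$ and $u$. So the closed set $\mathcal K_R$ is compact.

Next, the derivatives of $\Delta_i$ with respect to $b,v,u,w$ are

$$1,\qquad\tanh t_i,\qquad v/\cosh^2t_i,\qquad vx_i/\cosh^2t_i .$$

Multiply row $i$ of this $4\times4$ matrix by $\cosh^2t_i$. Since $v,w\ne0$, invertible column operations turn its rows into $(e^{2t_i},e^{-2t_i},1,t_i)$. A nontrivial combination $A_1e^{2t}+A_2e^{-2t}+A_3+A_4t$ has at most three real zeros: either it is affine, or its second derivative has at most one zero and Rolle's theorem applies. The $t_i$ are distinct, so the matrix is invertible.

The map $\theta\mapsto(b,v,u,w)$ is linear and onto. Hence $\nabla L(\theta)=0$ forces $\nabla\Phi(\Delta)=0$, that is, $\Delta=0$. Then $f(x)-x$ has four zeros. This contradicts Rolle's theorem, because its second derivative $vw^2\tanh''(wx+u)$ vanishes only once. ∎

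The next proof is a stopped form of the standard descent argument of Robbins and Siegmund [13]. Theorem 1 supplies the required control of the Hessian.

**Lemma 5.** *Fix one of the three problems above and $p\in(0,1)$. There are $\lambda,\varepsilon>0$ and a nonempty open set $U\subset\{\|\theta\|\le\lambda\}$ such that, for $a(n)=\varepsilon/(n+1)$ and every $\theta(0)\in U$,*

$$P\Big(\sup_n\|\theta^{vb}(n)\|=\infty\Big)\ge1-p .$$

*Proof.* By Lemma 4, there is a nonempty bounded open set $U$ on which $L<p\beta/2$. By (5) and (1), $\nabla_{vb}\ell$ is bounded on $\{L\le\beta\}$. Choose $\lambda$ larger than this bound and larger than $\sup_U\|\theta\|$. Then clipping is inactive on $\{L\le\beta\}$, so $g=\nabla\ell$ there.

Let $\varepsilon\le1$ and $\Lambda(n)=2+\log(n+1)$, so that $s(n+1)\le\Lambda(n)$. Below, $C$ denotes constants independent of $n$, $\varepsilon$ and $\theta(0)\in U$. By (3), $\|\theta^{vb}\|\le K\Lambda(n)$ on the segment from $\theta(n)$ to $\theta(n+1)$. There, $\Delta$ and its first two derivatives have norm at most $C\Lambda(n)$. Since $\nabla\Phi(0)=0$ and $\nabla^2\Phi$ is bounded, the chain rule and Lemma 1 give

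$$\|\nabla L\|\vee\|\nabla^2L\|\vee\max_\xi\|g(\cdot,\xi)\|\le C\Lambda(n)^2\quad\text{on this segment.}\tag{6}$$

Let $\mathcal F(n)$ be the history just before sample $n$ is drawn, including the current buffer. Let $\mu(n)$ be the conditional law of that sample. In the supervised problems, $\mu(n)=\mu$. In Q-Learning, the mass that $\mu(n)$ gives to each of the 16 transitions is an average of $n+1$ indicators with mean $1/16$. Indicators whose indices differ by at least two are independent, so this average has variance at most $3/(n+1)$. In all cases,

$$\mathbb E\|\mu(n)-\mu\|_1\le C(n+1)^{-1/2}.\tag{7}$$

Let $\tau=\inf\{n:L(\theta(n))>\beta\}$. On $\{n<\tau\}$, Taylor's theorem, (4) and (6) give

$$\mathbb E\big[L(\theta(n+1))\mid\mathcal F(n)\big]\le L(\theta(n))-a(n)\|\nabla L(\theta(n))\|^2+\eta(n),$$

where

$$\eta(n)=Ca(n)\Lambda(n)^4\|\mu(n)-\mu\|_1+Ca(n)^2\Lambda(n)^6 .$$

By (7), $\sum_n\mathbb E\,\eta(n)\le C\varepsilon$. Choose $\varepsilon$ so that this is at most $p\beta/2$. Multiply the descent inequality by the indicator of $\{n<\tau\}$, take expectations, and sum over $n<N$:

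$$\mathbb E\,L\big(\theta(\min(N,\tau))\big)+\mathbb E\sum_{n<\min(N,\tau)}a(n)\|\nabla L(\theta(n))\|^2\le p\beta .$$

The first term is at least $\beta P(\tau\le N)$, so $P(\tau=\infty)\ge1-p$. By monotone convergence, $\sum_na(n)\|\nabla L(\theta(n))\|^2<\infty$ almost surely on $\{\tau=\infty\}$. On such a path, $L(\theta(n))\le\beta$ for all $n$, while $\liminf_n\|\nabla L(\theta(n))\|=0$ because $\sum_na(n)=\infty$. By Lemma 4, the path lies in no $\mathcal K_R$. Hence $\theta^{vb}(n)$ is unbounded. ∎

The value $\gamma=1$, which [3] also permits, is easier. Take one tanh unit, one state, one action and reward $1$. Then $\delta=-2$ at every step, so

$$b(n+1)\ge b(n)+a(n)\min(2,\lambda/\sqrt2).\tag{8}$$

This also shows that the order of the first bound in (3) cannot be improved in general.

### 5.2 The input layer

Lemma 6 of [3], which is applied there to mini-batch Q-Learning, says that a bounded output layer forces a bounded input layer. This implication fails as well.

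**Lemma 6.** *Consider Q-Learning with one tanh unit, one action, any $\gamma\in[0,1]$, and $\lambda=1$. Let the states $-3,-1,1,3$ be visited cyclically, with $r(x)=x^2-3$, and let each mini-batch consist of the last four transitions. Start from $(w,u,v,b)=(0,0,1,0)$. Under Assumption 5, $\theta^{vb}(n)$ is constant and $u(n)\to\infty$.*

*Proof.* Suppose that $(w,v,b)=(0,1,0)$ at time $n$. Every state then has output $q=\tanh u(n)$, so $\delta=2((1-\gamma)q-r(x))$. This exceeds $2$ at $x=\pm1$ and is below $-10$ at $x=\pm3$. All four output gradients are therefore clipped, two to $(q,1)/\|(q,1)\|$ and two to its negative, and they cancel. The four values $\nabla_w\ell=\delta x(1-q^2)$ also cancel, because $\delta$ is even in $x$. By induction, $(w,v,b)=(0,1,0)$ at all times.

The mean reward in a batch is $2$, so

$$u(n+1)-u(n)=2a(n)\big(2-(1-\gamma)q\big)(1-q^2)\ge\frac{2a(n)}{\cosh^2u(n)} .$$

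Thus $u(n)$ increases, and a finite limit would contradict $\sum_na(n)=\infty$. ∎

**Theorem 2.** *For each of the three algorithms of [3], and for every $\gamma\in[0,1]$ in Q-Learning, there is an instance satisfying Assumptions 1–5 in which (S) fails and (M1) fails for every $k\ge1$. In Q-Learning, (S) can fail even when the output layer is constant.*

*Proof.* In Lemma 5 and in (8), $\sup_n\|\theta^{vb}(n)\|$ is infinite with positive probability, so all its moments are infinite. The last claim is Lemma 6. ∎

**Remark 3 (both layers need decay).** If only the input layer has weight decay, the proof of Lemma 3 is unchanged. Suppose instead that only the output layer has it, with $\rho a(n)\le1$. Take classification with one sigmoid unit $\sigma$, the single sample $(x,y)=(0,0)$, and $\theta(0)=0$. With $v=V_1-V_2$,

$$v(n+1)=(1-\rho a(n))v(n)+2a(n)z_2(n)\sigma(u(n)),\qquad u(n+1)=u(n)+a(n)z_2(n)v(n)\sigma'(u(n)).$$

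So $v(n)\ge0$, $u(n)$ is nondecreasing, and $\sigma(u(n))\ge\frac12$. Lemma 2 bounds the output layer, so $z_2(n)\ge\nu>0$. The first recursion now gives $\liminf_nv(n)\ge\nu/\rho$, and the second forces $u(n)\to\infty$.

## 6 Convergence analysis

Theorem 2 of [3] asserts that each algorithm is stable and converges to a zero of a mean update. Unbounded sequences do not converge, so our Theorem 2 refutes all three of its parts. A limit can still be identified when it exists, by a standard stochastic approximation argument [1].

Let $\mathcal F(n)$ be the history just before mini-batch $n$ is drawn. By Assumptions 2 and 3, all samples lie in a compact set.

**Theorem 3.** *Let Assumptions 1–5 hold and let $\rho\ge0$. Suppose that each sample of mini-batch $n$ has conditional law $\mu(n)$ given $\mathcal F(n)$, and that $\mu(n)\to\mu(\infty)$ weakly, almost surely. Then, almost surely on the event that $\theta(n)$ converges to some $\theta(\infty)$,*

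$$\rho\,\theta(\infty)+\int g(\theta(\infty),\xi)\,\mu(\infty,d\xi)=0.\tag{9}$$

*Proof.* Put $\bar g(n)=\int g(\theta(n),\xi)\,\mu(n,d\xi)$. For each integer $R$, the partial sums of

$$\sum_na(n)\,\mathbf 1\big(\|\theta(n)\|\le R\big)\big(g(n)-\bar g(n)\big)$$

form a martingale. It is bounded in $L^2$ by Lemma 1 and Assumption 5, so it converges almost surely.

If $\theta(n)$ converges, all the indicators equal $1$ for some $R$. Then (2) shows that $\sum_na(n)(\rho\theta(n)+\bar g(n))$ converges. Since $g$ is jointly continuous and the sample set is compact, $\rho\theta(n)+\bar g(n)$ tends to the left side of (9). That limit must vanish, because $\sum_na(n)=\infty$. ∎

For i.i.d. supervised data and $\rho=0$, (9) is the limit equation of [3]. For Q-Learning, (9) clips before averaging over the next state, as the algorithm does, whereas the equation in [3] averages first.

## 7 Conclusions

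Output-layer clipping with squashing activations limits how fast the weights can grow, and this suffices for the finite-horizon bound (M2). It does not keep them bounded: (S) and (M1) fail in regression, in classification and in Deep Q-Learning. With any positive weight decay on all layers, all three conclusions hold, with deterministic bounds and at every depth. The proof is one induction, applied layer by layer.
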